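# The Complexity of Inclusion for Very Simple Grammars and Their Extensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known efficient algorithms for the inclusion problem of very simple grammars and their extensions are polynomial in the *thickness* of a grammar, which can be exponential in its size. We ask what inclusion costs in terms of the size alone, and find a different answer for each extension. Inclusion of a context-free language is decidable in polynomial time for very simple grammars. It is coNP-complete for right-unique simple grammars, PSPACE-complete for length-uniform simple grammars, and 2EXPTIME-complete once a second control state is allowed. The same bounds hold for inclusion between two members of each class. The coNP and PSPACE bounds hold although a shortest counterexample can have doubly exponential length.

## 1 Introduction

Equivalence of simple grammars is decidable in polynomial time [7], whereas their inclusion is undecidable [3]. Inclusion becomes decidable if each letter determines the change in the stack height, as shown by Linna [8] and by Greibach and Friedman [5]. Wakatsuki and Tomita [11] give a fast algorithm for very simple grammars (VSGs). Yoshinaka [12] gives one for right-unique simple grammars (RSGs) as part of a learning algorithm, and announces one for the larger class of length-uniform simple grammars (LSGs).

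These fast algorithms are polynomial in the size and the thickness, that is, the maximum over all nonterminals of the length of a shortest derivable string. With this parameter the three classes look alike. Without it, the algorithms only give exponential time. In this paper we ask whether the thickness is needed, and determine the exact complexity for each class (Theorem 4). The thickness can be removed for VSGs. It can be removed for RSGs iff P = NP, and for LSGs iff P = PSPACE.

The closest work concerns bracket languages and compressed strings. Tozawa and Minamide [10] show that inclusion of a context-free language in a Dyck language is in P, and that inclusion in a regular hedge language is 2EXPTIME-complete. Our statement on VSGs is a direct consequence of their first theorem. Our 2EXPTIME bound is a counterpart of their second for one fixed deterministic machine. For a single grammar-compressed string, Lohrey [9] proves that membership is coNP-complete for XML languages and PSPACE-complete for a fixed visibly pushdown language. Ganardi et al. [4] prove hardness of pattern matching and of general tree automata on compressed preorder traversals. Our main contributions are the two upper bounds for RSGs and LSGs, which allow an arbitrary recursive grammar on the left, and the PSPACE-hardness for an LSG with two nonterminals.

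## 2 Preliminaries

A context-free grammar (CFG) is written $G=(N,\Sigma,P,S)$, and $L(G,A)$ is the set of terminal strings derived from $A$. The top of a stack is on the left and has *depth* 0. Hardness refers to polynomial-time many-one reductions.

**Definition 1.** A CFG is *simple* if all rules have the form $A\to a\alpha$ with $a\in\Sigma$ and $\alpha\in N^*$, and there is at most one rule for each pair $(A,a)$. We call this rule the *$a$-rule* of $A$. A simple grammar is

- *very simple* if there is at most one $a$-rule for each $a$,
- *right-unique* if, for each $a$, all $a$-rules have the same right side,
- *length-uniform* if, for each $a$, all $a$-rules have right sides of the same length.

A *stack uniform machine* (SUM) [8] is a deterministic pushdown automaton without $\varepsilon$-moves which accepts by empty stack, and in which all moves on the same letter change the stack height by the same amount. An LSG is thus a SUM with one state.

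**Definition 2 (shape [12]).** For an LSG or a SUM, $\#(a)\ge -1$ is the change of the stack height on $a$. We put $\#(a)=-1$ if there is no move on $a$, and extend $\#$ additively to strings. For $x\ne\varepsilon$ let
$$\nu(x)=\max\{1-\#(x')\mid x'\text{ is a proper prefix of }x\}.$$
A string $w$ is a *term* if $\#(w)=-1$ and $\nu(w)=1$. The shape $\#$ is *consistent* with a language if all its strings are terms.

The function $\nu$ is also taken from [12]. It counts the cells of the initial stack that are inspected while reading $x$. For nonempty $x$ and $y$,
$$\nu(xy)=\max\{\nu(x),\ \nu(y)-\#(x)\}.\tag{1}$$
Terms are the expressions in Polish notation where $a$ has arity $\#(a)+1$. Every accepted string is a term.

**Example 3.** The RSG $G_R$ has the start symbol $U$ and the rules
$$U\to \mathtt uUU\mid \mathtt vUM\mid \mathtt d\mid \mathtt b,\qquad M\to \mathtt uUU\mid \mathtt vUM\mid \mathtt d.$$
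It generates the terms in which $\mathtt b$ is never the second argument of $\mathtt v$. The LSG $G_L$ has the start symbol $M$ and the rules
$$U\to \mathtt uUU\mid \mathtt vUU\mid \mathtt d\mid \mathtt b,\qquad M\to \mathtt uUM\mid \mathtt vMU\mid \mathtt d.$$
If $\mathtt v$ and $\mathtt u$ denote the first and the second projection, it generates the terms whose value is $\mathtt d$.

**Theorem 4.** The question whether $L(G')\subseteq L(G)$ for a CFG $G'$ is

1. in P if $G$ is a VSG,
2. coNP-complete if $G$ is an RSG,
3. PSPACE-complete if $G$ is an LSG,
4. 2EXPTIME-complete if $G$ is a SUM.

The lower bounds hold when $G$ is fixed to be $G_R$, $G_L$ and a certain two-state SUM, respectively. They also hold when $G$ is part of the input and $G'$ is required to be a VSG.

In particular, inclusion between two RSGs is coNP-complete and inclusion between two LSGs is PSPACE-complete. Section 3 proves the upper bounds and Section 4 the lower bounds.

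## 3 Algorithms for the Inclusion Problems

The cases $L(G')=\varnothing$ and $\varepsilon\in L(G')$ are trivial. So we assume that $G'=(N',\Sigma,P',S')$ is in Chomsky normal form and has no useless nonterminals. We write $X,Y,Z$ for its nonterminals, $L(X)$ for $L(G',X)$, and $n$ for the total size of $G'$ and $G$.

### 3.1 VSGs and SUMs

We use the following theorem of [10]: given a CFG over an alphabet of pairs of brackets, one can decide in polynomial time whether all its strings are balanced.

**Proposition 5.** Inclusion in a VSG is decidable in polynomial time. So is the consistency of the shape of a SUM with $L(G')$.

*Proof.* Regard $A\in N$ as an opening bracket with partner $\bar A$. Let $\varphi(a)=\bar AB_k\cdots B_0$ if $A\to aB_0\cdots B_k$ is the $a$-rule. If there is no $a$-rule, let $\varphi(a)$ be a new closing bracket. Then $w\in L(G)$ iff $S\varphi(w)$ is balanced. The second claim is the first applied to the VSG with the rules $S\to aS^{\#(a)+1}$. ∎

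Consistency is necessary for inclusion, so we assume it in the rest of this section. Let $D=n^22^n$.

**Lemma 6** (cf. [12, Definition 14]). All strings $y\in L(X)$ have the same value $\#(y)$, denoted by $\#(X)$. Moreover, $|\#(X)|\le D$ and $\nu(y)\le D$.

*Proof.* Each nonterminal derives a string of length at most $2^{n-1}$. Hence $|\#(y)|\le D$ for some $y\in L(X)$, and $S'\overset{*}{\Rightarrow}xXz$ for some terminal strings $x,z$ with $|x|\le(n-1)2^{n-1}$. For every $y\in L(X)$ the string $xyz$ is a term. Therefore $\#(y)=-1-\#(xz)$ and $\nu(y)\le1+\#(x)\le D$. ∎

**Proposition 7.** Inclusion in a SUM is in 2EXPTIME.

*Proof.* For each $X$ and each configuration with at most $D$ cells, we tabulate the possible outcomes of reading a string of $L(X)$. An outcome is either "blocked" or a configuration with at most $2D$ cells. By Lemma 6, cells below the top $D$ are not inspected, so the table also gives the outcomes for higher stacks. It is therefore the least fixed point obtained by composing the entries of $Y$ and $Z$ for each rule $X\to YZ$, starting from the rules $X\to a$. The table has size $2^{2^{O(n)}}$. Inclusion holds iff "blocked" is not an outcome of $S'$ from the initial configuration. ∎

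### 3.2 Following one cell

From now on $G$ is an LSG. Since it has no states, a rejection can be explained by following a single stack cell with a counter. The same device is used to find mismatched brackets (see, e.g., [1]).

**Definition 8 (token).** A *token* is a pair $(A,h)\in N\times\mathbb N$, standing for $A$ at depth $h$. Its moves are

- $(A,h)\xrightarrow{a}(A,h+\#(a))$ if $h\ge1$,
- $(A,0)\xrightarrow{a}(B_i,i)$ if $A\to aB_0\cdots B_k$ is a rule and $0\le i\le k$.

A move of the second kind is a *touch*. A token *fails on* $w$ if $w=xaz$ and the token has a run on $x$ to some $(B,0)$ such that $B$ has no $a$-rule. The *rise* of a run $(A,h)\xrightarrow{w}(B,k)$ is $h+\#(w)-k$.

The rise is additive, and it is nonnegative for every move. For $w\neq\varepsilon$, the definition of $\nu$ gives two facts.

- **(F1)** $(A,h)$ has a run on $w$ without touches iff $h\ge\nu(w)$. In that case this is its only run on $w$, it ends in $(A,h+\#(w))$, and the token does not fail on $w$.
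- **(F2)** If $(A,h)$ has a run of rise 0 on $w$, then $h\ge\nu(w)-1$. Indeed, its depth after a prefix $x$ is $h+\#(x)\ge0$.

**Lemma 9.** A term $w$ is not in $L(G)$ iff $(S,0)$ fails on $w$.

*Proof.* If $S\overset{*}{\Rightarrow}xB_0\cdots B_k$ is a leftmost derivation, then the tokens reachable from $(S,0)$ on $x$ are exactly the $(B_i,i)$, by induction on $|x|$. As $w$ is a term, the stack becomes empty exactly at the end of $w$ unless the derivation is blocked earlier. So $w\notin L(G)$ iff at some point the leftmost nonterminal has no rule for the next letter. ∎

Let $\mu(X)=\min\{\nu(y)\mid y\in L(X)\}$. By (F1), a token of depth $h$ can pass some string of $L(X)$ untouched iff $h\ge\mu(X)$. The minimum may be attained only by very long strings, and so counterexamples may be very long too.

**Example 10.** Let $K=2^r$, and let $X$ have the rules $X\to\mathtt uXX\mathtt d\mid\mathtt d^K\mathtt u^K$. The language $\mathtt u^K\mathtt v\,L(X)\,\mathtt{db}\,\mathtt d^K$ has a CFG of size $O(r)$ and consists of terms. After $\mathtt u^K\mathtt v$, the stack of $G_R$ is $UMU^K$. A string is rejected iff this $M$ survives until $\mathtt b$ is read. This happens iff every use of the second rule is nested in at least $K$ uses of the first. Thus counterexamples exist, and all have length at least $2^{2^r}$.

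Hence an algorithm cannot guess a counterexample, even in the form of a polynomial-size grammar that generates only that string. We certify upper bounds on $\mu$ instead.

**Definition 11 (certificate).** A *certificate* is a function $m:N'\to\{1,\dots,D\}$ together with a choice of one rule for each nonterminal, subject to the following conditions. For each chosen rule $X\to YZ$, draw an edge from $X$ to $Y$ of weight 0 and an edge from $X$ to $Z$ of weight $\#(Y)$. Then

- $m(X')\le m(X)+c$ for every edge from $X$ to $X'$ of weight $c$,
- every cycle has positive weight.

Both conditions can be checked in polynomial time, the second by a shortest-path computation.

**Lemma 12.** Every certificate satisfies $m\ge\mu$, and there is a certificate with $m=\mu$.

*Proof.* Suppose that $m(X)\le h<\mu(X)$. Then $\mu(X)>1$, so the chosen rule has the form $X\to YZ$. By (1), $\mu(X)\le\max\{\mu(Y),\mu(Z)-\#(Y)\}$. Hence one of the two edges, leading to $X'$ with weight $c$, satisfies $m(X')\le h+c<\mu(X')$. Repeating this step gives an infinite path whose accumulated weight stays below $D$. This is impossible, since all cycles are positive.

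For the second claim, let $w_X$ be a shortest string of $L(X)$ with $\nu(w_X)=\mu(X)$, and choose the first rule of a derivation of $w_X$. Consider an edge from $X$ to $X'$ of weight $c$, and let $y$ be the corresponding proper factor of $w_X$. By (1),
$$\mu(X')\le\nu(y)\le\mu(X)+c.$$
If $\mu(X')=\mu(X)+c$, then $\nu(y)=\mu(X')$, and so $|w_{X'}|\le|y|<|w_X|$. Thus every cycle has an edge on which the inequality is strict. Summing along the cycle shows that its weight is positive. ∎

### 3.3 RSGs

We use the theorem of Haase et al. [6] that reachability between two configurations of a one-counter automaton is in NP, where the counter ranges over $\mathbb N$ and all numbers are written in binary.

**Theorem 13.** Inclusion in an RSG is in coNP.

*Proof.* Write $aA_{a,0}\cdots A_{a,\#(a)}$ for the common right side of the $a$-rules. We claim that a term $w$ is not in $L(G)$ iff

(a) $S$ has no rule for the first letter of $w$, or

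(b) $w$ has a factor $ayb$ with $a,b\in\Sigma$ such that, for some $0\le i\le\#(a)$, there is a run $(A_{a,i},i)\xrightarrow{y}(A_{a,i},0)$ without touches and $A_{a,i}$ has no $b$-rule.

If $w\notin L(G)$, take a failing run from Lemma 9. If the run is empty, (a) holds. Otherwise it begins with a touch, and its last touch gives (b). Conversely, let $w\in L(G)$. Then (a) is false. By right-uniqueness, $(A_{a,i},i)$ is reachable from $(S,0)$ after every occurrence of $a$ in $w$, so (b) would contradict Lemma 9.

Whether some $w\in L(G')$ satisfies (a) is decidable in polynomial time. For (b), guess a certificate $m$, rules $X_a\to a$ and $X_b\to b$ of $G'$, and an index $i$ such that $A_{a,i}$ has no $b$-rule. To *pass* $Y$ means to subtract $m(Y)$ from the counter and then to add $m(Y)+\#(Y)$. The latter number is nonnegative, since $\nu(y)+\#(y)\ge0$ for all $y\neq\varepsilon$. Build a one-counter automaton with states $X^\uparrow$ and $X^\downarrow$, which has for each rule $X\to YZ$ the transitions
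$$Y^\uparrow\xrightarrow{\text{pass }Z}X^\uparrow,\qquad Z^\uparrow\to X^\uparrow,\qquad Y^\uparrow\to Z^\downarrow,\qquad X^\downarrow\to Y^\downarrow,\qquad X^\downarrow\xrightarrow{\text{pass }Y}Z^\downarrow .$$
We ask whether $(X_b^\downarrow,0)$ is reachable from $(X_a^\uparrow,i)$.

A path from $X_a^\uparrow$ to $X_b^\downarrow$ describes the way from a leaf $a$ of a derivation tree up to a common ancestor and down to a later leaf $b$. The nonterminals passed are the roots of the maximal subtrees between these leaves, from left to right. Suppose that the counter can follow such a path. As $m\ge\mu$, each passed nonterminal derives a string which does not touch the token. As no nonterminal is useless, the tree can be completed, and its yield satisfies (b). Conversely, a derivation tree of a string satisfying (b) gives a path which the counter can follow when $m=\mu$. So non-inclusion is in NP. ∎

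### 3.4 LSGs

For an LSG the last touch no longer determines the token, so the whole run must be followed.

**Theorem 14.** Inclusion in an LSG is in PSPACE.

An *item* $[X,A,h,B,k]$ is *true* if $(A,h)\xrightarrow{w}(B,k)$ for some $w\in L(X)$. Its *cost* is the least number of touches in such a run. Its *rise* is $h+\#(X)-k$, and it is *flat* if the rise is 0. The rise bounds the number of moves of positive rise in a run. The difficulty is to bound the other touches, some of which the grammar may force.

**Lemma 15.** Every true flat item has cost at most $C=(2|N|)^{J+1}$, where $J=2|P'||N|^2$.

*Proof.* Call a flat item $[X,A,h,B,k]$ *critical* if there is a rule $X\to YZ$ with
$$h=\mu(Y)-1\quad\text{or}\quad h+\#(Y)=\mu(Z)-1.$$
There are at most $J$ critical items. So there is $T=(2|N|)^j$ with $0\le j\le J$ such that no true critical item has its cost in the interval $(T,\,2|N|T]$. We show that every true flat item has cost at most $|N|T$, and at most $T$ if it is critical.

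We use induction on the length of a witnessing string $w$. If $|w|=1$, the cost is at most 1. Otherwise fix a derivation tree of $w$ and a witnessing run. Each node of the tree then carries a true item, which is flat because rises are nonnegative and additive.

Suppose that the root item is critical. By induction its two children cost at most $|N|T$ each. So its cost is at most $2|N|T$, and hence at most $T$ by the choice of $T$.

Suppose that the root item is not critical. Descend along every branch to the first node which is critical or whose yield is a single letter. This gives $X\overset{*}{\Rightarrow}Y_1\cdots Y_r$ and true flat items
$$[Y_j,A_{j-1},h_{j-1},A_j,h_j]\qquad(1\le j\le r),$$
each of cost at most $T$ by induction. The parent of each of these nodes is not critical, so $h_{j-1}\ne\mu(Y_j)-1$. With (F2), this gives $h_{j-1}\ge\mu(Y_j)$. Thus each $Y_j$ can also be passed without touches, from depth $h_{j-1}$ to the same depth $h_j$.

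Whenever $A_i=A_j$ with $i<j$, we may therefore replace the strings derived from $Y_{i+1},\dots,Y_j$ by strings that cause no touch. After erasing all loops of the walk $A_0,\dots,A_r$ in this way, fewer than $|N|$ of the items remain. Using cheapest witnesses for them gives cost at most $|N|T$. ∎

Given a certificate $m$, we call an item $[X,A,h,B,k]$ *evident* if

- there is a rule $X\to a$ with $(A,h)\xrightarrow{a}(B,k)$, or
- it is flat, $A=B$ and $h\ge m(X)$.

A *split* of the item is a pair of items $[Y,A,h,A',l]$ and $[Z,A',l,B,k]$ of nonnegative rise, where $X\to YZ$ is a rule. The algorithm is shown in Figure 1. A computation is rejected if a required guess is impossible.

```
Algorithm; Non-inclusion in an LSG
  guess a certificate m;  let (X,A,h) := (S',S,0);
  loop
    if h ≥ D then reject; fi
    if h = 0 and A has no a-rule for some rule X → a then accept; fi
    guess a rule X → YZ and do one of the following;
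      (i)  let X := Y;
      (ii) guess a token (B,k) with k ≤ h + #(Y);
           Verify([Y,A,h,B,k], C);  let (X,A,h) := (Z,B,k);
  end loop

Procedure Verify(I, c)
  while I = [X,A,h,B,k] is not evident do
    if h ≥ D or c = 0 then reject; fi
    guess a split of I, and name its items I1, I2
      in either order such that rise(I1) ≤ rise(I2);
    if I is flat then Verify(I1, ⌊c/2⌋); else Verify(I1, c); fi
    let I := I2;
  od
End Algorithm
```

Figure 1: A Nondeterministic Algorithm for LSGs

*Proof of Theorem 14.* Evident items are true by Lemma 12, and an item which splits into true items is true. So Verify returns only on true items. If the algorithm accepts, then $(S,0)$ fails on some string of $L(G')$, and inclusion fails by Lemma 9.

Conversely, suppose that inclusion fails, and guess $m=\mu$. A true item with $h\ge D$ or with cost 0 is then evident, by Lemma 6 and (F1). A true item which is not evident has no witness of length 1. So a cheapest witness splits it into two true items whose costs add up to its own.

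It follows that Verify$(I,c)$ can return whenever $I$ is true, flat and of cost at most $c$. It follows the derivation tree of a cheapest witness and always takes the cheaper item as $I_1$. By Lemma 15, Verify$(I,C)$ can then return for every true item $I$, since $c$ is not decreased before a flat item is reached. Now take a derivation tree of a counterexample and a failing run. The main loop can follow the path from the root to the letter at which the run fails. Along this path $h<D$ by (F1), so the algorithm accepts.

All depths and rises that occur are at most $3D$. Each nested call at least halves either a positive rise or $c$, and increases neither. So the recursion depth is $O(\log D+\log C)$, and each call stores polynomially many bits. Savitch's theorem completes the proof. ∎

## 4 Lower Bounds for the Inclusion Problems

We first show that the grammar on the left can always be made very simple.

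**Lemma 16.** From a CFG $G'$ in Chomsky normal form and an RSG (LSG, SUM) $G$, one can construct in polynomial time a VSG $\hat G'$ and an RSG (LSG, SUM, respectively) $\hat G$ such that $L(G')\subseteq L(G)$ iff $L(\hat G')\subseteq L(\hat G)$.

*Proof.* Take new letters $\mathtt s$, $\mathtt e$, and $\mathtt c_\rho$ for each $\rho\in P'$. The grammar $\hat G'$ has the rules $\hat S'\to\mathtt sS'E$, $E\to\mathtt e$, $T_a\to a$ for $a\in\Sigma$, and
$$X\to\mathtt c_\rho YZ\ \text{ for }\rho=(X\to YZ),\qquad X\to\mathtt c_\rho ET_a\ \text{ for }\rho=(X\to a).$$
It is very simple. Its strings have the form $\mathtt s\,x_1\mathtt ea_1\cdots x_l\mathtt ea_l\,\mathtt e$, where each $x_i$ consists of letters $\mathtt c_\rho$ and $a_1\cdots a_l$ ranges over $L(G')$.

To obtain $\hat G$, let each move of $G$ which replaces the top symbol by $\alpha$ replace it by $E\alpha$. Add a new start symbol $\hat S$ and the moves $\hat S\to\mathtt sES$, $E\to\mathtt e$ and $E\to\mathtt c_\rho E$, which do not change the state. This preserves each of the three classes. After the letter $a_i$, the configuration of $\hat G$ is that of $G$ after $a_1\cdots a_i$ with an extra $E$ on top. So $\hat G$ accepts the above string iff $G$ accepts $a_1\cdots a_l$. ∎

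It remains to prove hardness for fixed right sides. We freely use that $y^z$, for a string or a nonterminal $y$, can be generated with $O(\log z)$ additional rules.

**Theorem 17.** Inclusion of a context-free language in $L(G_R)$ is coNP-hard.

*Proof.* As is usual for compressed strings, we reduce from Subset Sum. Given positive integers $z_1,\dots,z_r,t$ in binary, let
$$L=\{\mathtt u^t\,\mathtt v\,\mathtt u^z\,\mathtt d^{t+1}\,\mathtt b\,\mathtt d^z\mid z\text{ is a subset sum of }z_1,\dots,z_r\}.$$
It is generated from $\mathtt u^t\mathtt vX_1$ by the rules $X_j\to X_{j+1}\mid\mathtt u^{z_j}X_{j+1}\mathtt d^{z_j}$ and $X_{r+1}\to\mathtt d^{t+1}\mathtt b$. All its strings are terms. After $\mathtt u^t\mathtt v\mathtt u^z$ the stack is $U^{z+1}MU^t$, so $\mathtt b$ meets $M$ iff $z=t$. Hence $L\subseteq L(G_R)$ iff $t$ is not a subset sum. ∎

In $G_L$ the symbol $M$ can also be carried upward. This lets its depth serve as a memory.

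**Theorem 18.** Inclusion of a context-free language in $L(G_L)$ is PSPACE-hard, even for finite languages.

*Proof.* We reduce from the following problem. Given an alphabet $\{0,\dots,g-1\}$, rewriting rules whose two sides have length two, and strings $s,t$ of length $r\ge2$, can $s$ be rewritten into $t$? This is PSPACE-hard, because it expresses acceptance by a linear bounded automaton which clears its tape before accepting, the state being attached to the scanned cell.

Identify strings of length $r$ with the numbers below $K=g^r$, and write $h\vdash k$ for one rewriting step. After adding all identity rules, $s$ can be rewritten into $t$ iff this can be done in exactly $K$ steps. Let
$$W=\{\mathtt d^h\,\mathtt v^{K+h-k}\,\mathtt u^k\mid h\vdash k\},\qquad L=\mathtt v^K\mathtt u^s\;W^K\;\mathtt d^t\,\mathtt b\,\mathtt d^{K+s+K^2-t}.$$

Fix a rewriting rule and a position. The corresponding pairs $(h,k)$ are the pairs $(z+h_0,\,z+k_0)$, where $h_0,k_0$ are constants and $z$ ranges over the numbers below $K$ whose two digits at that position are 0. Their strings are
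$$\mathtt d^z\,(\mathtt d^{h_0}\mathtt v^{K+h_0-k_0}\mathtt u^{k_0})\,\mathtt u^z .$$
These are generated digit by digit with rules $Z_j\to\mathtt d^{cg^j}Z_{j+1}\mathtt u^{cg^j}$, where $c$ ranges over the permitted values of digit $j$. So $W$ and $L$ have CFGs of polynomial size.

Each string of $W$ pops fewer than $K$ cells and has shape $K$. Hence all strings of $L$ are terms, and such a string is rejected iff $\mathtt b$ meets $M$. After $\mathtt v^K\mathtt u^s$ the stack is $U^sMU^K$, and it never contains a second $M$. Suppose that $M$ has depth $j$ before a block $\mathtt d^h\mathtt v^{K+h-k}\mathtt u^k$.

- If $j<h$, then $M$ is popped and never reappears.
- If $j=h$, then $M$ comes to the top and stays there while the letters $\mathtt v$ are read. It ends at depth $k$.
- If $j>h$, then $M$ is not reached and ends at depth $j+K\ge K$. The same case then applies to all later blocks, and $\mathtt d^t\mathtt b$ does not reach $M$ either.

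So $\mathtt b$ meets $M$ iff the pairs $(h_1,k_1),\dots,(h_K,k_K)$ of the blocks satisfy $h_1=s$, $h_{i+1}=k_i$ for all $i<K$, and $k_K=t$. Thus $L\not\subseteq L(G_L)$ iff $s$ can be rewritten into $t$. Since PSPACE is closed under complement, the theorem follows. ∎

A second state allows the machine to remember that one of many tests has gone wrong. Let $\mathcal M$ be the following SUM. It has the states $p$ (initial) and $q$, and the stack symbols $\square$ (initial), $0$ and $1$. Its shape is $\#(\mathtt u)=1$, $\#(\mathtt d)=\#(\mathtt b)=-1$ and $\#(\mathtt w_i)=\#(\mathtt r_i)=0$ for $i\in\{0,1\}$. The moves from $p$ to $p$ rewrite the top symbol as follows, where $A$ is arbitrary:
$$\mathtt u:\ A\mapsto\square A,\qquad \mathtt d:\ \square\mapsto\varepsilon,\qquad \mathtt w_i:\ \square\mapsto i,\qquad \mathtt r_i:\ i\mapsto\square .$$
There is no move on $\mathtt b$ in state $p$. In every other case, a letter $a$ leads to $q$ and replaces the top symbol by $\square^{\#(a)+1}$. So a term is rejected iff $\mathcal M$ meets $\mathtt b$ in state $p$.

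**Theorem 19.** Inclusion of a context-free language in $L(\mathcal M)$ is 2EXPTIME-hard.

*Proof.* By Cook's theorem [2], each language in 2EXPTIME is accepted by a pushdown automaton with a two-way input head and an auxiliary work tape of exponential length. Given an input $x$, we put $x$ and the input head into the finite control, and keep the work tape, coded in binary, on a second stack. The tape is accessed by moving its cells onto the first stack above a separator and then moving them back. This gives, in polynomial time, a two-stack machine without input which accepts iff $x$ is accepted. The height of its second stack is at most some power of two $K$, where $\log K$ is polynomial in $|x|$.

Now remove the second stack. Let the machine read the letter $\mathtt w_i$ where it would push $i$ on that stack, and $\mathtt r_i$ where it would pop $i$. The result is an ordinary pushdown automaton, so its language $H$ has a CFG of polynomial size. Call a sequence of these letters *legal* if it can be executed from the empty stack. If $H$ has a legal sequence, then $x$ is accepted. If $x$ is accepted, then $H$ has a legal sequence of height at most $K$.

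Let $\sigma$ be the substitution $\sigma(o)=\{\mathtt d^z\,o\,\mathtt u^z\mid0\le z<K\}$, and let
$$L=\mathtt u^{K-1}\,\sigma(H)\,\mathtt b\,\mathtt d^{K-1}.$$
Generating $z$ bit by bit gives a CFG of polynomial size for $L$. The stack has height $K$ between the blocks, and all strings of $L$ are terms.

While $\mathcal M$ stays in $p$, it pops only the blank $\square$. So a block for $\mathtt w_i$ writes $i$ above all nonblank cells, and a block for $\mathtt r_i$ erases the topmost nonblank cell, which must contain $i$. The nonblank cells therefore behave as a stack. Hence, if $\mathcal M$ meets $\mathtt b$ in state $p$, the underlying sequence of $H$ is legal. Conversely, for a legal sequence of height at most $K$, choose each $z$ so that the nonblank cells stay packed at the bottom. Then $\mathcal M$ stays in $p$. Thus $L\not\subseteq L(\mathcal M)$ iff $x$ is accepted, and 2EXPTIME is closed under complement. ∎

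Together with Lemma 16 and Section 3, this proves Theorem 4.

## 5 Further Discussions

The results extend to the *superdeterministic* pushdown automata of [5]. These are deterministic automata with boundedly many consecutive $\varepsilon$-moves, accepting by final state and empty stack. In accessible configurations, the current state and the letter read determine the next reading state and the change of height.

**Corollary 20.** Inclusion of a context-free language in the language of a superdeterministic automaton is 2EXPTIME-hard. For automata without $\varepsilon$-moves it is PSPACE-complete.

*Proof.* The machine $\mathcal M$ can be simulated with one reading state by storing its state in the top cell. After a pop, one $\varepsilon$-move writes the state into the new top cell. We keep a bottom symbol under the simulated stack, and add a begin letter which sets up that stack and an end letter which pops the bottom symbol. This automaton is superdeterministic, so Theorem 19 gives the first claim.

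Without $\varepsilon$-moves, first delete the inaccessible moves, in polynomial time. The states then evolve as in a deterministic finite automaton, and we check in polynomial time that it accepts all of $L(G')$. By the usual product construction, we annotate each letter in $L(G')$ with the state in which it is read. On annotated letters the stack operations form an LSG, so Theorem 14 applies. Hardness follows from Theorem 18. ∎

Our lower bounds do not affect the learning algorithm of [12], whose conjectures have thickness bounded by the length of the data. They show that this bound on the thickness is what keeps its inclusion tests tractable. We leave open which fixed RSGs, besides the very simple ones, admit a polynomial-time inclusion test.

## References

[1] Pascal Baumann, Moses Ganardi, Rupak Majumdar, Ramanathan S. Thinniyam, and Georg Zetzsche. Checking refinement of asynchronous programs against context-free specifications. In *Proceedings of ICALP*, 2023. arXiv:2306.13058.

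[2] Stephen A. Cook. Characterizations of pushdown machines in terms of time-bounded computers. *Journal of the ACM*, 18(1):4–18, 1971.

[3] Emily P. Friedman. The inclusion problem for simple languages. *Theoretical Computer Science*, 1(4):297–316, 1976.

[4] Moses Ganardi, Danny Hucke, Markus Lohrey, and Eric Noeth. Tree compression using string grammars. In *Proceedings of LATIN*, 2016. arXiv:1504.05535.

[5] Sheila A. Greibach and Emily P. Friedman. Superdeterministic PDAs: A subcase with a decidable inclusion problem. *Journal of the ACM*, 27(4):675–700, 1980.

[6] Christoph Haase, Stephan Kreutzer, Joël Ouaknine, and James Worrell. Reachability in succinct and parametric one-counter automata. In *Proceedings of CONCUR*, pages 369–383, 2009.

[7] Yoram Hirshfeld, Mark Jerrum, and Faron Moller. A polynomial algorithm for deciding bisimilarity of normed context-free processes. *Theoretical Computer Science*, 158:143–159, 1996.

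[8] Matti Linna. Two decidability results for deterministic pushdown automata. *Journal of Computer and System Sciences*, 18:92–107, 1979.

[9] Markus Lohrey. Leaf languages and string compression. *Information and Computation*, 209(6):951–965, 2011.

[10] Akihiko Tozawa and Yasuhiko Minamide. Complexity results on balanced context-free languages. In *Proceedings of FoSSaCS*, pages 346–360, 2007.

[11] Mitsuo Wakatsuki and Etsuji Tomita. A fast algorithm for checking the inclusion for very simple deterministic pushdown automata. *IEICE Transactions on Information and Systems*, E76-D(10):1224–1233, 1993.

[12] Ryo Yoshinaka. Polynomial-time identification of an extension of very simple grammars from positive data. *RIMS Kôkyûroku*, 1375:106–112, 2004.
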